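# When does correcting overestimation slow down Q-learning? An operator smoothing dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with effective horizon $H$ needs order $H^4/\varepsilon^2$ samples per state-action pair. This is a factor $H$ above the minimax rate, and the loss is caused by overestimation. The usual remedy keeps several estimates, selects an action by one statistic of them, and evaluates it by another. Maxmin Q-learning, clipped double Q-learning and the REDQ target have this form, and their sample complexities have remained unknown. We determine the worst-case sample complexity of every such rule up to logarithms, in the tabular setting with independently sampled estimates and optimally tuned constant step and batch sizes. It is either $H^4/\varepsilon^2$ or $H^5/\varepsilon^2$, according to the sign of a function of one variable obtained by Gaussian smoothing of the rule. Maxmin Q-learning has exponent four, whereas clipped double Q-learning has exponent five. Every rule that eliminates overestimation has exponent five, and is therefore slower than Q-learning in the worst case.

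## 1 INTRODUCTION

Q-learning (Watkins and Dayan, 1992) is the basic model-free method of reinforcement learning. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. To estimate the optimal action values within $\varepsilon$, synchronous Q-learning needs $\tilde\Theta(H^4/\varepsilon^2)$ samples per state-action pair (Li et al., 2024), while the minimax rate is $\tilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013). Li et al. traced the gap to *overestimation*, the upward bias of a maximum of noisy estimates (Thrun and Schwartz, 1993).

Since double Q-learning (van Hasselt, 2010), the standard response to this bias has been to maintain several estimates. Clipped double Q-learning (Fujimoto et al., 2018) selects an action with one estimate and evaluates it with the smaller of two. Maxmin Q-learning (Lan et al., 2020) uses the minimum for both purposes. REDQ (Chen et al., 2021) selects with the ensemble mean and evaluates with the minimum of a pair. In these three methods, all estimates are trained toward one shared target.

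The theory of these methods consists mainly of asymptotic convergence and of bias calculations for a single update. Ren et al. (2021) showed that their underestimation can create spurious fixed points in a model with exogenous noise, but gave no sample complexity bounds. Li et al. (2024) left open the sharp complexity of such variants and observed that it was unclear whether double estimation can outperform Q-learning. This leads to our question:

> *How does the choice of a bias correction determine the sample complexity of Q-learning?*

We answer it for all shared-target rules that select and evaluate by monotone location statistics.

### 1.1 Contributions

Suppose that $M$ estimates of each action value are combined by a *selector* $f$ and an *evaluator* $g$. With $Z\sim\mathcal N(0,I_M)$, define

$$\psi(u)=\mathbb E\big[(g(Z)-u)\,\mathbf 1\{f(Z)>u\}\big],\qquad u\in\mathbb R. \tag{1}$$

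This is the expected backup when a noiseless action of value $0$ competes with an action of value $-u$ and unit noise.

- We prove that the sample complexity is $\tilde\Theta(H^4/\varepsilon^2)$ if $\psi\ge0$ everywhere, and $\tilde\Theta(H^5/\varepsilon^2)$ otherwise (Theorem 1). The lower bounds hold for every constant step size, every batch size and every fixed averaging of the iterates.
- We show that a rule which avoids overestimation on any interval of action gaps has exponent five (Corollary 1).
- We classify the common rules (Example 2). In particular, selecting with the minimum in clipped double Q-learning saves a factor $H$ without additional samples or memory.

To our knowledge, these are the first tight sample complexity bounds for any of these corrections.

## 2 PRELIMINARY

This section defines the algorithms and explains how $\psi$ arises from them.

### 2.1 Ensemble Q-learning

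Consider a finite Markov decision process (MDP) with transition kernel $P$, deterministic rewards $r(s,a)\in[-1,1]$, and horizon $H\ge2$. Each state has an ordered set of actions, and there are at most $D$ state-action pairs. We write $Q^*,V^*,\pi^*$ for the optimal values and an optimal deterministic policy, and $\|\cdot\|$ for the maximum norm.

A *rule* consists of an integer $M\ge1$ and functions $f,g:\mathbb R^M\to\mathbb R$ with the following properties.

**Assumption 1.**

- **(A1)** $f$ and $g$ are nondecreasing in each coordinate.
- **(A2)** $f(\lambda z+b\mathbf 1)=\lambda f(z)+b$ for all $\lambda\ge0$ and $b\in\mathbb R$, and likewise for $g$.

Such functions are 1-Lipschitz and lie between the smallest and largest coordinates. Throughout, $c$ and $C$ denote positive constants that depend only on the rule.

The algorithm keeps tables $Q^1_t,\dots,Q^M_t$, initialized at zero. Write $Q_t(s,a)\in\mathbb R^M$ for their entries at $(s,a)$. For $t=0,\dots,T-1$, it computes

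$$\pi_t(s)=\arg\max_a f(Q_t(s,a)),\qquad V_t(s)=g\big(Q_t(s,\pi_t(s))\big),$$

$$Q^i_{t+1}=(1-\eta)Q^i_t+\eta\,(r+\gamma\hat P^i_tV_t). \tag{2}$$

Ties go to the first action, and $\eta\in(0,1]$. The entry $\hat P_t^iV_t(s,a)$ averages $V_t$ over $n$ draws from $P(\cdot\mid s,a)$. All draws are independent. The case $n=1$ is the usual incremental method. The case $\eta=1$ refits the tables to a frozen target, as in phased Q-learning (Kearns and Singh, 1999). All iterates lie in $[-H,H]$. We set

$$\nu=\eta/n .$$

The *output* $\hat Q$ is any convex combination of the tables $Q^i_t$, $t\le T$, with deterministic weights. The *sample complexity* $N(H,D,\varepsilon)$ is the least $nT$ for which some choice of $(\eta,n,T)$ and weights gives $\mathbb E\|\hat Q-Q^*\|\le\varepsilon$ on every MDP as above.

**Example 1.** Maxmin Q-learning is $f=g=\min$. Clipped double Q-learning is $f(z)=z_1$ and $g(z)=\min(z_1,z_2)$. The REDQ target, averaged over its random pair, has $f$ equal to the mean and $g(z)=\binom M2^{-1}\sum_{i<j}\min(z_i,z_j)$.

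Tables that used identical samples would coincide, and (2) would reduce to Q-learning. Independent samples supply the independent errors that are postulated in the bias analyses of Lan et al. (2020) and Ren et al. (2021).

### 2.2 Smoothed view of the backup

Write $Q^i_t=q_t+\xi^i_t$, where $q_0=\xi^i_0=0$ and

$$q_{t+1}=(1-\eta)q_t+\eta(r+\gamma PV_t),\qquad \xi^i_{t+1}=(1-\eta)\xi^i_t+\eta\gamma(\hat P^i_t-P)V_t. \tag{3}$$

By (A2),

$$\pi_t(s)=\arg\max_a\big[q_t(s,a)+f(\xi_t(s,a))\big],\qquad V_t(s)=q_t(s,\pi_t(s))+g\big(\xi_t(s,\pi_t(s))\big). \tag{4}$$

Thus $q_t$ is updated with the exact kernel, but its backup is evaluated at a randomly perturbed point. Kleinberg et al. (2018) introduced the analogous change of variables for stochastic gradient descent, and Nitanda et al. (2023) used it to relate time averages to the noise-convolved objective.

For small $\nu$, the perturbation $\xi_t(s,a)$ is nearly Gaussian. Put

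$$G(z)=g(z)\,\mathbf 1\{f(z)>0\}.$$

Then $\psi(u)=\mathbb E\,G(Z-u\mathbf 1)$, so $\psi$ is a Gaussian smoothing of the two-action backup. For $u\ge0$ the correct backup is $0$, and $\psi(u)$ is the bias. If $\psi(u)<0$, offering the noisy action makes the state look worse than it would with the noiseless action alone.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analysis of the sample complexity

**Theorem 1.** *Fix a rule satisfying (A1) and (A2). Let $k=4$ if $\psi(u)\ge0$ for all $u\in\mathbb R$, and let $k=5$ otherwise. For all $H\ge2$, $D\ge C$ and $0<\varepsilon\le c$,*

$$\frac{c\,H^k}{\varepsilon^2\log^2H}\ \le\ N(H,D,\varepsilon)\ \le\ \frac{C\,H^k\log^3(HD/\varepsilon)}{\varepsilon^2}.$$

*Proof sketch.* Forgetting the initialization requires $\eta T\gtrsim H$, so $\nu\gtrsim H/(nT)$. Along any policy, the discounted standard deviations of the next-state values sum to $O(H^{3/2})$. If $\psi\ge0$, only noise along a policy contributes to the bias, and the error is of order $H^{3/2}\sqrt\nu$.

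If $\psi$ takes a negative value, the noise of an action that the optimal policy never takes can lower the backup. Such an action can have noise of order $H\sqrt\nu$ and be offered throughout the horizon. The resulting error is of order $H^2\sqrt\nu$. The full proof is in Appendix A.3. ∎

A Gaussian smoothing is real analytic, so $\psi$ cannot vanish on an interval. This gives the following consequence.

**Corollary 1.** *Suppose a rule does not overestimate on some interval of gaps, that is, $\psi\le0$ on a nonempty open subinterval of $[0,\infty)$. Then its sample complexity is $\tilde\Theta(H^5/\varepsilon^2)$.*

### 3.2 Evaluation of the error

Theorem 1 follows from three estimates for fixed parameters. The first is an upper bound.

**Proposition 1.** *Let $\delta\in(0,1/2]$ and $L=\log(MDHnT/\delta)$, and suppose $\nu\le c/(HL)^2$. With probability at least $1-\delta$,*

$$\max_i\|Q^i_T-Q^*\|\le 2He^{-\eta T/(2H)}+CLH^2\sqrt\nu .$$

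*The factor $H^2$ can be replaced by $H^{3/2}$ in each of two cases: (a) $g\ge f$ pointwise; (b) $\psi\ge0$ and $\eta=1$.*

In particular, single-sample updates attain exponent five for every rule, and exponent four when $g\ge f$. The next estimate applies to all rules.

**Proposition 2.** *For every $(\eta,n,T)$ and every output, there is an MDP with at most $C$ states and at most two actions per state on which*

$$\mathbb E\|\hat Q-Q^*\|\ge c\min\{1,H^{3/2}\sqrt\nu\}.$$

*If $\eta T\le H$, there is one on which the error is at least $c$.*

The last estimate separates the two classes.

**Proposition 3.** *Suppose $\psi$ takes a negative value. Let $H\ge C$, $\nu\le H^{-3}$ and $\eta T\le H^2$. There is a four-state MDP with a pair $(s,a)$ such that, with probability at least $1-1/H$,*

$$Q^i_t(s,a)\le Q^*(s,a)-\frac{cH^2\sqrt\nu}{\log H}\qquad\text{for all } i\le M,\ t\le T.$$

*If also $\eta T\ge CH$, then with probability at least $c$ the policy $\pi_T$ is suboptimal by $cH^2\sqrt\nu/\log H$ at some state.*

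### 3.3 Example

**Example 2.** Theorem 1 gives the following exponents. Here $M\ge2$.

| Rule | Selector $f$ | Evaluator $g$ | $k$ |
|---|---|---|---|
| Maxmin (Lan et al., 2020) | minimum | minimum | 4 |
| Ensemble average (Anschel et al., 2017) | mean | mean | 4 |
| Clipped double (Fujimoto et al., 2018) | $z_1$ | $\min(z_1,z_2)$ | 5 |
| Shared-target double estimator, $0\le\beta<1$ | $z_1$ | $\beta z_1+(1-\beta)z_2$ | 5 |
| Pair-averaged REDQ (Chen et al., 2021) | mean | mean of pairwise minima | 5 |
| Truncation | mean | mean without the largest entry | 5 |
| Mean, then median ($M=3$) | mean | median | 4 |
| Median, then mean ($M=3$) | median | mean | 5 |

We verify the entries in four groups. Let $\bar Z$ denote the mean of the coordinates of $Z$.

1. If $f=g$, then $\psi(u)=\mathbb E(f(Z)-u)^+\ge0$.
2. For clipped double Q-learning, $g(Z)\le Z_2$ gives $\psi(u)\le-u\,\mathbb P(Z_1>u)<0$ for $u>0$. For the double estimator, $\mathbb E[g(Z)\mid Z_1>u]=\beta u+o(1)<u$ for large $u$.
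3. If $f$ is the mean, then $g(Z)-\bar Z$ is independent of $\bar Z$. Hence
$$\psi(u)=\mathbb P(\bar Z>u)\,\big(\mathbb E[\bar Z-u\mid \bar Z>u]+\mathbb Eg(Z)\big).$$
The conditional expectation is positive and tends to zero as $u\to\infty$. Therefore $k=5$ exactly when $\mathbb Eg(Z)<0$. Any pessimism in the evaluator costs a factor $H$.
4. If $f$ is the median of three, the event $A=\{f(Z)>u\}$ has probability at least $\mathbb P(Z_1>u)^2=e^{-(1+o(1))u^2}$. Jensen's inequality gives $\exp(\lambda\mathbb E[\bar Z\mid A])\le e^{\lambda^2/6}/\mathbb P(A)$ for $\lambda>0$. Optimizing $\lambda$ yields $\mathbb E[\bar Z\mid A]\le(\sqrt{2/3}+o(1))u<u$ for large $u$.

## CONCLUSION

The horizon exponent of an ensemble rule is four or five, and the sign of its Gaussian smoothing decides which. No rule in the class improves on the exponent of Q-learning, and those that remove overestimation lose a further factor $H$. Pessimistic evaluation avoids this loss when the same statistic also selects the action.

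The analysis has three limitations. Step and batch sizes are constant within a run, and constants depend on the rule, including $M$. The tables share a target, so the original two-target algorithm of van Hasselt (2010) is not covered. Finally, when $\psi\ge0$ but $g\ge f$ fails, we attain exponent four with frozen targets only. Whether single-sample updates also attain it for these rules remains open.

---

# Appendix

## A Proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *The function $G$ is continuous almost everywhere, and $|G(z)|\le\|z\|$. The function $\psi$ does not vanish identically on any open interval.*

*Proof.* The bound follows from $|g(z)|\le\|z\|$. The discontinuities of $G$ lie in $\{f=0\}$. This set is null, because it meets each line parallel to $\mathbf 1$ exactly once.

Write $Z=\bar Z\mathbf 1+Z^\perp$, where $\bar Z\sim\mathcal N(0,1/M)$ is independent of $Z^\perp$. Then $\psi(u)=\mathbb E\,h(\bar Z-u)$, where $h(x)=\mathbb EG(Z^\perp+x\mathbf 1)$ grows at most linearly. A Gaussian convolution of such a function is real analytic. By (1), $\psi(u)\to\infty$ as $u\to-\infty$, so $\psi$ is not the zero function. ∎

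We use Freedman's inequality (Freedman, 1975) in the following form. If a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $v^2$, then its maximal absolute value exceeds $C(v\sqrt L+BL)$ with probability at most $2e^{-L}$.

**Lemma 2.** *Let $\xi_0=0$ and $\xi_{t+1}=(1-\eta)\xi_t+\nu\sum_{l=1}^n\chi_{t,l}$. Suppose the $\chi_{t,l}$, in lexicographic order, are martingale differences bounded by $B$ with conditional variances at most $v^2$. With probability at least $1-2(1+2\eta T)e^{-L}$,*

$$\max_{t\le T}|\xi_t|\le C\big(v\sqrt{\nu L}+B\nu L\big).$$

*Proof.* Split $\{1,\dots,T\}$ into at most $1+2\eta T$ intervals, each with at most $\lceil1/(2\eta)\rceil$ elements. Let $t'$ be the last element of one interval. The process $(1-\eta)^{t'-t}\xi_t$, $t\le t'$, is a martingale. Its increments per sample are at most $\nu B$, and its total conditional variance is at most $n\nu^2v^2/\eta=\nu v^2$. Within the interval, $(1-\eta)^{t'-t}\ge1/2$. Apply Freedman's inequality and a union bound. ∎

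**Lemma 3.** *Let $F:\mathbb R^M\to\mathbb R$ be Borel, continuous almost everywhere, and of at most linear growth. For every $\epsilon>0$ there is $\delta_0>0$ with the following property. Suppose $X$ has independent coordinates, each a sum of independent centered variables bounded by $\delta_0$, with total variance in $[1-\delta_0,1]$. Suppose $\mathbb E\|X'\|^2\le\delta_0^2$. Then $|\mathbb EF(X+X')-\mathbb EF(Z)|\le\epsilon$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta_0\to0$. Along it, $X+X'$ converges in law to $Z$ by Lindeberg's theorem. Hence $F(X+X')$ converges in law to $F(Z)$. These variables are bounded in $L^2$, so their expectations converge, a contradiction. ∎

We will also use absorbing states with a single action. If such a state has reward $\rho$, every table equals $\rho m_t$ there, where

$$m_t=H\big(1-(1-\eta/H)^t\big),\qquad H-m_t\ge H\,4^{-\eta t/H}. \tag{5}$$

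For every $\delta_0>0$ there is $C_0\ge1$ such that

$$1-\delta_0\le\eta(2-\eta)\sum_{j<t}(1-\eta)^{2(t-1-j)}\frac{m_j^2}{H^2}\le1\qquad\text{for } t\ge t_0:=\lceil C_0H/\eta\rceil. \tag{6}$$

Indeed, the weights sum to at most one. The indices $j\ge t/2$ have total weight $1-(1-\eta)^{2\lfloor t/2\rfloor}$ and satisfy $m_j/H\ge1-e^{-C_0/2}$.

### A.2 Proof of Proposition 1

The first lemma is a version of the total variance bound of Azar et al. (2013). Let

$$\varsigma(s,a)=1+\sqrt{\operatorname{Var}_{s'\sim P(\cdot\mid s,a)}V^*(s')}.$$

Let $\Gamma$ be the optimal action-value function for the reward $\varsigma$, so that $\Gamma=\varsigma+\gamma P\max_a\Gamma$.

**Lemma 4.** *We have $\varsigma\le\Gamma\le5H^{3/2}$.*

*Proof.* Put $U=H-V^*\in[0,2H]$. For every pair, $V^*(s)\ge r(s,a)+\gamma PV^*(s,a)\ge PV^*(s,a)-2$. Thus $PU(s,a)\ge U(s)-2$, and $(PU)^2\ge U^2+2U(PU-U)\ge U^2-8H$. Since $(1-\gamma)P(U^2)\le4H$,

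$$(\varsigma(s,a)-1)^2\le\gamma P(U^2)(s,a)-U(s)^2+12H.$$

Along any policy, the discounted expected sum of the right side telescopes to at most $12H^2$. The Cauchy–Schwarz inequality gives $\Gamma\le H+\sqrt{12}H^{3/2}\le5H^{3/2}$. The lower bound is immediate. ∎

The next lemma transfers the condition $\psi\ge0$ to non-Gaussian noise. Its main error term is proportional to the probability of selection, which allows us to sum over many actions.

We use the following consequence of the coupling theorem of Sakhanenko (1984). Let $S$ be a sum of independent centered variables bounded by $B$, with variance $v^2$. Then $S$ can be coupled with $S'\sim\mathcal N(0,v^2)$ so that $\mathbb E\exp(c|S-S'|/B)\le1+v/B$, where $c$ is universal.

**Lemma 5.** *Suppose $\psi\ge0$. Let $X\in\mathbb R^M$ have i.i.d. coordinates, each the mean of $n$ i.i.d. centered variables bounded by $2H$. Let $L\ge\max(1,\log n)$ and $u\in\mathbb R$. Let $I$ be either $\mathbf 1\{f(X)>u\}$ or $\mathbf 1\{f(X)\ge u\}$. Then*

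$$\mathbb E[(g(X)-u)I]\ge-\frac{CHL^2}{n}\,\mathbb EI-CHe^{-2L}.$$

*Proof.* Let $\sigma^2$ be the variance of a coordinate. Set $d=CHL/n$ and $\ell=C\sqrt L\ge1$. Couple $X$ with $Y=\sigma Z$, coordinate by coordinate, so that

$$\Omega=\{\|X-Y\|\le d,\ \|Z\|\le\ell\}$$

has probability at least $1-Ce^{-4L}$.

Suppose first that $\sigma<\ell d$. We always have $(g(X)-u)I\ge(g(X)-f(X))I\ge-2\|X\|I$. Moreover, $\|X\|\le2\ell^2d$ on $\Omega$ and $\|X\|\le2H$ everywhere. This proves the claim.

Now suppose $\sigma\ge\ell d$, and put $J=\mathbf 1\{f(Y)>u\}$. We have $(g(X)-u)I=(f(X)-u)^++(g(X)-f(X))I$, and similarly for $Y$ and $J$. Therefore

$$|(g(X)-u)I-(g(Y)-u)J|\le3(\|X\|+\|Y\|).$$

By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CHe^{-2L}$ to the expectation of this difference.

On $\Omega$, the event $I\ne J$ implies $|f(Y)-u|\le d$, and hence $|g(Y)-u|\le d+2\sigma\ell\le3\sigma\ell$. Since $\mathbb E[(g(Y)-u)J]=\sigma\psi(u/\sigma)\ge0$, we obtain

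$$\mathbb E[(g(X)-u)I]\ge-d\,\mathbb EI-3\sigma\ell\,\mathbb P\big(|f(Y)-u|\le d,\ |\bar Z|\le\ell\big)-CHe^{-2L}.$$

Condition on $Z^\perp$, so that $f(Y)=\sigma\bar Z+\sigma f(Z^\perp)$. The condition $|f(Y)-u|\le d$ confines $\bar Z$ to an interval of length $2d/\sigma\le2/\ell$. The density of $\bar Z$ varies by at most a factor $C$ on any interval of length $3/\ell$ that meets $[-\ell,\ell]$. Comparing with the adjacent interval of length $1/\ell$ on the right gives

$$\mathbb P\big(|f(Y)-u|\le d,\ |\bar Z|\le\ell\big)\le\frac{Cd\ell}{\sigma}\,\mathbb P(f(Y)>u+d)\le\frac{Cd\ell}\sigma\big(\mathbb EI+\mathbb P(\Omega^c)\big).$$

As $d\ell^2\le CHL^2/n$, the lemma follows. ∎

*Proof of Proposition 1.* Equation (4) implies

$$\max_aq_t(s,a)-3\max_a\|\xi_t(s,a)\|\le V_t(s)\le\max_a\big[q_t(s,a)+\|\xi_t(s,a)\|\big]. \tag{7}$$

Also, by (3),

$$q_{t+1}-Q^*=(1-\eta)(q_t-Q^*)+\eta\gamma P(V_t-V^*). \tag{8}$$

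**General rules.** By Lemma 2, with probability at least $1-\delta$, all entries of all $\xi_t$ are at most $CH\sqrt{\nu L}$ in absolute value. Then (7) and (8) give

$$\|q_{t+1}-Q^*\|\le(1-\eta/H)\|q_t-Q^*\|+C\eta H\sqrt{\nu L}.$$

Iterating and adding $\xi^i_T$ proves the first assertion.

**Noise in cases (a) and (b).** Let $\theta=C_1L\sqrt\nu$, with $C_1$ large. By the hypothesis on $\nu$, we may assume $\theta\le1/(4H)$. Define

$$\Delta=\theta H^{3/2},\qquad \alpha_t=H\Big(1-\frac\eta{2H}\Big)^t+7\Delta,\qquad e_t=2(\alpha_t+7\Delta).$$

Let $\mathcal E_t$ be the event that $\|V_j-V^*\|\le e_j$ for all $j<t$. Note that $e_j\le(1-\eta/4)^{-(t-j)}e_t$ and $(1-\eta/4)^2\ge1-\eta$. On $\mathcal E_t$, the total conditional variance of the martingale sum $\xi^i_t(s,a)$ is therefore at most

$$\frac{\eta^2}{n}\sum_{j<t}(1-\eta)^{2(t-1-j)}(\varsigma(s,a)+e_j)^2\le2\nu(\varsigma(s,a)+e_t)^2. \tag{9}$$

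Multiply the increments at time $j$ by the predictable indicator of $\|V_j-V^*\|\le e_j$, and apply Freedman's inequality. We have $H\sqrt\nu\le1\le\varsigma$. Thus, with probability at least $1-\delta/2$, for all $t\le T$ and all $(s,a)$,

$$\|\xi_t(s,a)\|\le\theta(\varsigma(s,a)+e_t)\qquad\text{on }\mathcal E_t. \tag{10}$$

**A lower bound on the backup.** Write $a^*=\pi^*(s)$. We claim that, on $\mathcal E_t$ and the event (10),

$$V_t(s)\ge q_t(s,a^*)-\theta(\varsigma(s,a^*)+e_t)+W_t(s), \tag{11}$$

where $W_t$ is a martingale difference sequence with $W_0=0$.

In case (a), $V_t(s)\ge\max_af(Q_t(s,a))\ge q_t(s,a^*)-\|\xi_t(s,a^*)\|$, so we take $W_t=0$.

In case (b), let $\mathbb E_{t-1}$ condition on the samples of the first $t-1$ updates, and set $W_t=V_t-\mathbb E_{t-1}V_t$. Under this conditioning $q_t$ is fixed. Since $\eta=1$, the vectors $\xi_t(s,a)$ are independent and have the form required by Lemma 5.

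For $a\ne a^*$, put $\tau_a=\max_{a'\ne a}f(Q_t(s,a'))$. Condition further on the noise of all actions other than $a$. The event $\pi_t(s)=a$ then says that $f(\xi_t(s,a))$ exceeds $\tau_a-q_t(s,a)$, either strictly or weakly. Lemma 5 gives

$$\mathbb E_{t-1}\big[(V_t(s)-\tau_a)\mathbf 1\{\pi_t(s)=a\}\big]\ge-\frac{CHL^2}n\,\mathbb P_{t-1}(\pi_t(s)=a)-CHe^{-2L}.$$

Each $\tau_a$ is at least $q_t(s,a^*)-\|\xi_t(s,a^*)\|$, and so is $V_t(s)$ when $\pi_t(s)=a^*$. Summing over the actions and using $e^L\ge Dn$, we get

$$\mathbb E_{t-1}V_t(s)\ge q_t(s,a^*)-\mathbb E_{t-1}\|\xi_t(s,a^*)\|-CHL^2\nu .$$

By (9), the middle expectation is at most $\sqrt{2M\nu}\,(\varsigma(s,a^*)+e_t)$ on $\mathcal E_t$. Also $HL^2\nu\le L\sqrt\nu$. This proves (11).

**Accumulated fluctuations.** Define $R_0=0$ and

$$R_{t+1}=(1-\eta)R_t+\eta\gamma P\big[R_t(\cdot,\pi^*(\cdot))+W_t\big].$$

In case (a), $R_t=0$. In case (b), (7) and Hoeffding's inequality show that $W_t(s)$ has conditional sub-Gaussian norm at most $CH\sqrt{L\nu}$. Each entry of $R_t$ equals $\sum_{j<t}\gamma^{t-j}\langle p_j,W_j\rangle$ for deterministic probability vectors $p_j$. Its sub-Gaussian norm is therefore at most $CH^{3/2}\sqrt{L\nu}$. With probability at least $1-\delta/2$, we have $\|W_t\|\le\Delta$ and $\|R_t\|\le\Delta$ for all $t\le T$.

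**Induction.** On these events, we prove that $\mathcal E_t$ holds and that, entrywise,

$$R_t-\theta(\Gamma-\varsigma)-\alpha_t\le q_t-Q^*\le\theta(\Gamma-\varsigma)+\alpha_t. \tag{12}$$

Both claims hold at $t=0$. If they hold at $t$, then (7), (10) and (11) give

$$R_t(s,a^*)+W_t(s)-b_t(s)\le V_t(s)-V^*(s)\le b_t(s),$$

where $b_t(s)=\theta\max_a\Gamma(s,a)+\alpha_t+\theta e_t$. By Lemma 4, $\|V_t-V^*\|\le7\Delta+\alpha_t+\theta e_t\le e_t$, so $\mathcal E_{t+1}$ holds. Substitute the two bounds into (8). Since $\gamma P\max_a\Gamma=\Gamma-\varsigma$ and

$$(1-\eta/H)\alpha_t+\eta\theta e_t\le\Big(1-\frac\eta{2H}\Big)\alpha_t+\frac{7\eta\Delta}{2H}=\alpha_{t+1},$$

we obtain (12) at $t+1$.

Finally, (10) and (12) give $\|Q^i_T-Q^*\|\le e_T\le2He^{-\eta T/(2H)}+28\Delta$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Propositions 2 and 3 are proved in Appendices B and C.

**Upper bound.** Apply Proposition 1 with

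$$\eta=1,\qquad\delta=\frac{\varepsilon}{4H},\qquad T=\Big\lceil2H\log\frac{8H}\varepsilon\Big\rceil,\qquad n=\Big\lceil\frac{CH^{k-1}\log^2(HD/\varepsilon)}{\varepsilon^2}\Big\rceil .$$

For large $C$, the condition on $\nu$ holds, and $Q_T^1$ has error at most $\varepsilon/2$ with probability at least $1-\delta$. Its error never exceeds $2H$, so its expected error is at most $\varepsilon$.

**Lower bound.** Suppose the expected error is at most $\varepsilon$ on every MDP, where $\varepsilon$ is below the constant of Proposition 2. That proposition forces

$$\eta T>H,\qquad \nu<H^{-3},\qquad \varepsilon\ge cH^{3/2}\sqrt\nu .$$

Since $nT=\eta T/\nu$, we get $nT\ge c\,\eta T\,H^3/\varepsilon^2\ge cH^4/\varepsilon^2$. This proves the case $k=4$. It also proves the case $k=5$ when $\eta T\ge H^2$ or $H\le C$.

In the remaining case, Proposition 3 applies. Its one-sided bound holds for all iterates simultaneously, so it holds for $\hat Q$. Hence $\varepsilon\ge cH^2\sqrt\nu/\log H$, and

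$$nT\ge H/\nu\ge\frac{cH^5}{\varepsilon^2\log^2H}.$$

This proves Theorem 1. If $\psi\le0$ on an open interval, then $\psi$ is negative somewhere by Lemma 1, which proves Corollary 1. ∎

## B Hard Example 1

We prove Proposition 2 with a loop in which the bias of the smoothed backup is added at every step.

### B.1 Problem setup

By Lemma 1, fix $u>0$ with $\psi(u)\ne0$. Let $\delta_0$ be given by Lemma 3 for $F=G(\cdot-u\mathbf 1)$ and $\epsilon=|\psi(u)|/2$. Choose an even integer $K\ge2/\delta_0^2$ and then a large constant $C_2$. Set

$$\kappa=\min\{1,\max\{1/H,\ C_2\nu\}\},\qquad \sigma=\gamma\rho H\sqrt{\frac{\kappa\nu}{K(2-\eta)}},$$

where $\rho$ is the largest number in $(0,1]$ for which $\sigma/\kappa\le1/(1+u)$. Since $\kappa\le\max\{1/H,C_2\nu\}$,

$$\sigma/\kappa\ge c\min\{1,H^{3/2}\sqrt\nu\}. \tag{13}$$

There are $K+1$ absorbing states, with rewards $\rho(2j-K)/K$ for $j=0,\dots,K$. A *lottery* moves to state $j$ with probability $\binom Kj2^{-K}$. The reward of the state reached is thus $\rho$ times the mean of $K$ independent signs. There are two further states.

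- State $x_0$ has one action, with reward $0$, leading to $x$.
- State $x$ has two actions, and both return to $x$ with probability $1-\kappa$. Action $0$ has reward $0$ and otherwise moves to the absorbing state with reward $0$. Action $1$ has reward $-u\sigma$ and otherwise enters the lottery.

All rewards lie in $[-1,1]$, and $Q^*(x_0)=0$.

### B.2 Evaluation of the bias

Write $q_t=q_t(x,0)$ and $\beta=\gamma(1-\kappa)$. Then $\kappa\le1-\beta\le2\kappa$, and

$$q_{t+1}=(1-\eta)q_t+\eta\beta V_t(x),\qquad q_t(x,1)=q_t-u_t\sigma,\qquad u_t=u\big(1-(1-\eta)^t\big).$$

Decompose $\xi_t(x,1)=\sigma X_t+\zeta_t$. Here $\sigma X_t$ collects the values of the absorbing states, and $\zeta_t$ collects the terms $(\mathbf 1\{s'=x\}-(1-\kappa))V_j(x)$.

The coordinates of $X_t$ are independent sums of independent centered variables. Their variance is the middle expression in (6). If $\kappa<1$, each summand is at most $\sqrt{2K\nu/\kappa}\le\sqrt{2K/C_2}\le\delta_0$. If $\kappa=1$, split each lottery into its $K$ signs. Each summand is then at most $\sqrt{2/K}\le\delta_0$.

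Let $v=\sup_t(\mathbb EV_t(x)^2)^{1/2}$, which is finite. Both $\|\zeta_t\|$ and $\|\xi_t(x,0)\|$ have $L^2$ norm at most $\sqrt{M\nu\kappa(1-\kappa)}\,v$. Also, $q_t$ has $L^2$ norm at most $\beta v$. By (4),

$$v\le\beta v+C\sigma+C\sqrt{\nu\kappa(1-\kappa)}\,v,$$

with $C$ independent of $K$ and $C_2$. In both cases for $\kappa$, we have $\sqrt{\nu\kappa(1-\kappa)}\le\kappa/\sqrt{C_2}$. For large $C_2$, it follows that $v\le C\sigma/\kappa$. Consequently $\|\zeta_t\|$ and $\|\xi_t(x,0)\|$ have $L^2$ norm at most $C\sigma/\sqrt{C_2}$.

Again by (4),

$$\big|V_t(x)-q_t-\sigma G(X_t+X_t'-u\mathbf 1)\big|\le\|\xi_t(x,0)\|,\qquad X_t'=\frac{\zeta_t-f(\xi_t(x,0))\mathbf 1}{\sigma}+(u-u_t)\mathbf 1 .$$

Let $\omega$ be the sign of $\psi(u)$, and put $d_t=\mathbb E[V_t(x)-q_t]$. For large $C_0$ and $C_2$, Lemma 3 gives $\omega d_t\ge|\psi(u)|\sigma/4$ for all $t\ge t_0$. The means satisfy

$$\mathbb Eq_{t+1}=(1-\eta(1-\beta))\mathbb Eq_t+\eta\beta d_t.$$

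Solving this recursion from $t_0$ and adding $d_t$, we find

$$\omega\,\mathbb EV_t(x)\ge\frac{|\psi(u)|\sigma}{4(1-\beta)}-\frac{C\sigma}\kappa(1-\eta/H)^{t-t_0}.$$

Moreover, $Q^i_{t+1}(x_0)=(1-\eta)Q^i_t(x_0)+\eta\gamma V_t(x)$. Hence there is a constant $C_3$ such that

$$\omega\,\mathbb EQ^i_t(x_0)\ge c\sigma/\kappa\quad\text{if }\eta t\ge C_3H,\qquad\quad|\mathbb EQ^i_t(x_0)|\le C\sigma/\kappa\quad\text{for all }t.$$

Let $c_1$ be a small constant. If the output puts weight at most $c_1$ on times with $\eta t<C_3H$, then $|\mathbb E\hat Q(x_0)|\ge c\sigma/\kappa$, and (13) gives the first claim of Proposition 2.

Otherwise, use instead a single absorbing state with reward $1$. By (5), its error is at least $c_1H4^{-C_3}\ge c$. On the same MDP, the error is at least $H/4$ whenever $\eta T\le H$. This proves Proposition 2. ∎

## C Hard Example 2

We prove Proposition 3. A loop earns a small reward, and an exit with large variance is occasionally offered. The negative part of $\psi$ prevents the estimated value of the loop from growing.

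### C.1 Problem setup

Fix $u$ with $\psi(u)=-6b<0$. For $\lambda\ge2$, let

$$G_\lambda(z)=\sup_{z'}\{G(z')-\lambda\|z-z'\|\}.$$

This function is $\lambda$-Lipschitz and satisfies $G(z)\le G_\lambda(z)\le\|z\|$. As $\lambda\to\infty$, it converges to $G$ at every continuity point of $G$. By Lemma 1 and dominated convergence, we can fix $\lambda$ with $\mathbb EG_\lambda(Z-u\mathbf 1)\le-5b$. Put $d=b/\lambda$.

We choose the remaining constants in this order: $C_0$ in (6) large, $C_4$ large, $c_2$ small, and finally the lower bound on $H$ large. Set

$$L=\log H,\quad\sigma=\gamma H\sqrt{\frac\nu{2-\eta}},\quad p=\frac{c_2}L,\quad\phi=\gamma pb\sigma,\quad w=\frac{4^{C_0}\sigma L}{\gamma H}.$$

The states are $x,y,+,-$.

- The states $\pm$ are absorbing, with rewards $\pm1$.
- At $x$ and at $y$, the action *stay* has reward $\phi-\gamma wH$. It moves to $y$ with probability $p$, to $+$ with probability $w$, and to $x$ otherwise.
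- At $y$ there is a second action, *exit*. It has reward $0$ and moves to $+$ or $-$ with equal probability.

Since $\nu\le H^{-3}$, we have $\sigma\le H^{-1/2}$ and $w\le CLH^{-3/2}$. For large $H$ this is a valid MDP, and $\mu:=1-\gamma+\gamma w$ lies in $[1/H,2/H]$. The policy that always stays has value $\phi/\mu$ at both $x$ and $y$. Therefore

$$Q^*(x,\text{stay})\ge\phi/\mu\ge c\sigma H/L,\qquad V^*(y)\ge c\sigma H/L,\qquad Q^*(y,\text{exit})=0. \tag{14}$$

The two stay actions have the same noise-free part, which we call $q_t$. The noise-free part of exit is zero. Write

$$\xi_t=\xi_t(y,\text{exit}),\qquad \zeta_t=\max_{s\in\{x,y\}}\|\xi_t(s,\text{stay})\|,\qquad I_t=\mathbf 1\{\pi_t(y)=\text{exit}\}.$$

Equations (3) and (4) give

$$q_{t+1}=q_t+\eta\big[\phi-\gamma w(H-m_t)-\mu q_t+\gamma pI_t\,(g(\xi_t)-q_t)+\epsilon_t\big],\qquad|\epsilon_t|\le\zeta_t. \tag{15}$$

For fixed $I_t$, the coefficient of $q_t$ on the right is $1-\eta(\mu+\gamma pI_t)$, which lies in $[1-\eta,\,1-\eta/H]$.

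### C.2 Estimation of the noise

Divide the times $t\ge t_0$ into consecutive blocks of $B=\lceil C_4L/\eta\rceil$ steps, and put $\ell=\eta B\le2C_4L$. We consider the process up to time $\lceil2H^2/\eta\rceil$. This includes $t_0$ and every block that meets $[0,T]$.

**Lemma 6.** *With probability at least $1-1/H$, the following hold for all these times and blocks:*

$$\|\xi_t\|\le C\sigma\sqrt L,\qquad\zeta_t\le\sigma H^{-1/3}, \tag{16}$$

$$\eta\sum_{t\in\text{block}}G_\lambda(\xi_t/\sigma-u\mathbf 1)\le-3b\ell,\qquad\eta\sum_{t\in\text{block}}\|\xi_t\|\le(\sqrt M+1)\sigma\ell. \tag{17}$$

*Proof.* Apply Lemma 2 with $5L$ in place of $L$, using $|V_t|\le H$. Outside an event of probability $CH^{-3}$, both $\|\xi_t\|$ and $\zeta_t$ are at most $C\sigma\sqrt L$ at all times. Then (15) gives $|q_t|\le CH\sigma L$, and hence $|V_t(x)|,|V_t(y)|\le CH\sigma L$.

Whenever these last bounds hold, a sample for a stay action has conditional variance at most $(CH\sigma L)^2+wH^2$. Multiply its centered value by the predictable indicator of these bounds, and apply Lemma 2 again. Outside a further event of probability $CH^{-3}$,

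$$\zeta_t\le C\sqrt{\nu L}\,(H\sigma L+H\sqrt w)+C\nu HL\le C\sigma L^{3/2}H^{-1/2}.$$

This proves (16).

For (17), the exit noise has the explicit form

$$\xi^i_t=\gamma\nu\sum_{j<t}(1-\eta)^{t-1-j}m_j\sum_{l=1}^n\chi^i_{j,l},$$

with independent signs $\chi^i_{j,l}$. Each summand of $\xi^i_t/\sigma$ is at most $\sqrt{2\nu}$, and its total variance is the middle expression in (6). For large $C_0$ and $H$, Lemma 3 gives $\mathbb EG_\lambda(\xi_t/\sigma-u\mathbf 1)\le-4b$ for $t\ge t_0$. Also $\mathbb E\|\xi_t\|\le\sqrt M\sigma$.

Let $F$ be $\lambda$-Lipschitz, and consider a block starting at $t'$. Changing one sign drawn at time $j$ changes $\eta\sum_{t\in\text{block}}F(\xi_t/\sigma)$ by at most $C\sqrt\nu\,(1-\eta)^{(t'-1-j)^+}$. Signs drawn after the block have no effect. The squares of these bounds sum to at most

$$CMn\nu(B+1/\eta)\le C\ell.$$

By the bounded differences inequality, a deviation of $\min(b,1)\ell$ from the mean has probability at most $2e^{-c\ell}$. This is at most $H^{-5}$ for large $C_4$. A union bound over the blocks and the two functions proves (17). ∎

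### C.3 Evaluation of the iterates

Work on the event of Lemma 6.

**Before time $t_0$.** By (5) and the choice of $w$, we have $\gamma w(H-m_t)\ge\sigma L$ for $t<t_0$. Thus (15) and (16) give

$$q_{t+1}\le\big(1-\eta(\mu+\gamma pI_t)\big)q_t-\eta\sigma L/2 .$$

By induction $q_t\le0$, and so $q_{t+1}\le(1-\eta)q_t-\eta\sigma L/2$. Hence $q_{t_0}\le-\sigma L/4\le u\sigma$.

**One block.** Suppose $q_{t'}\le u\sigma$ at the start $t'$ of a block. We show that $q_t\le(u+d)\sigma$ throughout the block, and that $q_{t'+B}\le u\sigma$.

Put $\bar q_t=\max\{q_t,(u-d)\sigma\}$. In (15), drop the nonpositive term $-\gamma w(H-m_t)$ and replace $q_t$ by $\bar q_t$, keeping $I_t$ fixed. Both changes can only increase the right side. For large $H$ we have $\mu\le p$ and $\zeta_t\le p\sigma$. Hence, as long as $\bar q_t\le(u+d)\sigma$,

$$\bar q_{t+1}\le\bar q_t+C\eta p(\sigma+\|\xi_t\|),$$

where $C$ does not depend on $c_2$. By (17), these allowed increases sum over the block to at most $Cp\ell\sigma$. This is at most $d\sigma$ for small $c_2$. By induction, $q_t\le(u+d)\sigma$ throughout the block.

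If $q_t\le(u-d)\sigma$ at some time in the block, the same bound on the increases gives $q_{t'+B}\le u\sigma$.

Otherwise, $|q_t-u\sigma|\le d\sigma$ throughout the block. Let $\tau_t=f(Q_t(y,\text{stay}))$. Then $|\tau_t-q_t|\le\zeta_t$ and $I_t=\mathbf 1\{f(\xi_t)>\tau_t\}$. Therefore

$$I_t(g(\xi_t)-q_t)\le\sigma G\Big(\frac{\xi_t-\tau_t\mathbf 1}\sigma\Big)+\zeta_t\le\sigma G_\lambda(\xi_t/\sigma-u\mathbf 1)+b\sigma+(\lambda+1)\zeta_t,$$

where we used $\lambda d=b$. Summing (15) over the block and using (16) and (17), we obtain

$$q_{t'+B}-q_{t'}\le\ell\sigma\big[\gamma pb-3\gamma pb+\gamma pb+CH^{-1/3}\big]<0$$

for large $H$. This proves the claim for one block.

**Conclusion.** By induction over the blocks, $q_t\le(|u|+d)\sigma$ for all $t\le T$. By (16), every table entry for a stay action is then at most $(|u|+d+1)\sigma$. For large $H$, comparison with (14) shows that $Q^i_t(x,\text{stay})$ is too small by at least $c\sigma H/L\ge cH^2\sqrt\nu/\log H$.

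Finally, suppose $T\ge t_0$. Since $f$ is at least the smallest coordinate, $\mathbb P(f(Z)>|u|+d+1)>0$. Taking $C_0$ and $H$ large enough for Lemma 3 to apply also to the indicator of this event, we get

$$\mathbb P\big(f(\xi_T)>(|u|+d+1)\sigma\big)\ge c.$$

On the intersection of this event with that of Lemma 6, $\pi_T$ exits at $y$. By (14), it then loses at least $c\sigma H/L$. This proves Proposition 3. ∎

## D Related Literature and Discussion

**Q-learning.** Wainwright (2019a) proved an $\tilde O(H^5/\varepsilon^2)$ bound by separating a filtered noise process from the iterates, as we do in (3). Li et al. (2024) proved the tight exponent four, with a lower bound based on accumulated overestimation. The exponent in the case $M=1$ of Theorem 1 is their result. Variance reduction attains exponent three (Wainwright, 2019b), using a recentering step that lies outside (2).

**Double Q-learning.** Xiong et al. (2020) gave the first finite-time bounds for the original two-target algorithm. Zhao et al. (2021) proved $\tilde O(H^7/\varepsilon^2)$ for it with a constant step size, and Na and Lee (2024) analyzed a simultaneous variant. These are upper bounds, and they do not decide how the methods compare with Q-learning.

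**Bias of estimated maxima.** Lan et al. (2020) and Chen et al. (2021) showed how ensemble parameters shift the bias of one backup. The impossibility of estimating the larger of two normal means without bias goes back to Blumenthal and Cohen (1968), and Lemma 1 is an observation of the same kind. Corollary 1 converts it into a cost in samples.

### D.1 Technical difference

The closest work is Ren et al. (2021). They averaged the double and clipped double backups over exogenous noise and found spurious fixed points in an MDP with a loop and an exit. Appendix C uses that layout. They also noted that fluctuations let the iterates escape from those fixed points, so their existence alone does not give a lower bound.

Our construction generates the noise from sampled transitions and places the largest possible variance, of order $H^2$, on the exit alone. Offering the exit with probability of order $1/\log H$ makes the loop respond to time averages of the backup, which prevents escape. A delayed reward holds the loop down until the noise has reached its full size.

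The converse is also needed for the dichotomy. Lemma 5 and inequality (11) show that a nonnegative smoothing in the two-action problem rules out the additional factor $H$ in every MDP, with any number of actions.
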